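\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ark}{\widetilde{\operatorname{rk}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fe}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\begin{center} \large On the exponent of matrix multiplication algorithms \\
with a prescribed solvable group of automorphisms
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Let $G$ be a solvable group of at most $n^2$ symmetries
$x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1}$ of complex $n\times n$ matrix multiplication,
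in which each of $a,b,c$ is scalar or traceless. Let $\omega_G$ be the infimum of the exponents of
$G^k$-invariant algorithms for $n^k\times n^k$ matrices. We show that $\omega_G$ is governed by the
subgroup $N$ generated by the elements with only one nonscalar matrix. Up to an error
$6\ell/\log_2n$, where $\ell$ is the length of a cyclic series of $G$, the number $\omega_G$ equals
the exponent $\omega$ of matrix multiplication if $N=1$, equals $\omega_N$ if $N$ is abelian, and in
general exceeds $\omega$ by a quantity of order $\log_n|N|$. We also construct, for all $n$,
algorithms of length $n^{\omega+o(1)}$ for $n\times n$ matrices that are invariant under the
irreducible Weyl--Heisenberg group of order $n^2$.
\end{abstract}

\paragraph{1. Introduction. Basic definitions and the results.}
A bilinear algorithm for multiplying matrices is the same thing as a decomposition of a certain
tensor. We begin by fixing the notation. All spaces are complex and finite dimensional.

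A {\em decomposition} of $t\in V_1\ot V_2\ot V_3$ is a finite multiset of nonzero tensors
$v_1\ot v_2\ot v_3$ with sum $t$. Its {\em length} is the number of its members, and the least length
is the {\em rank} $\rk(t)$. The {\em asymptotic rank} is $\ark(t)=\lim\rk(t^{\ot k})^{1/k}$. The tensor
of multiplication of an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix is
$$ \la n_1,n_2,n_3\ra=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}\,. $$
We write $\cT=\la n,n,n\ra$, where $n\geq2$, and denote the exponent of matrix multiplication by
$\omega$. The following facts can be found in \cite[Chapter 15]{BCS}.
\smallskip

\noindent{\bf Proposition 1.} {\em We have $2\leq\omega<3$, $\rk\la n,n,n\ra=n^{\omega+o(1)}$, and
$\rk\la n_1,n_2,n_3\ra\geq(n_1n_2n_3)^{\omega/3}$.}
\smallskip

A recent preprint \cite{OpenAI} proves $\omega\leq9/4$. Our proofs do not depend on it.

For $a,b,c\in GL(n,\mC)$ the transformation
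$$ T(a,b,c)\colon x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1} $$
fixes $\cT$. These transformations form a group $\Gamma^0\cong PGL(n,\mC)^3$, which has index $6$ in
the full isotropy group of $\cT$, see \cite{BurIso}. For a finite subgroup $G\leq\Gamma^0$ let
$\rk_G(\cT)$ be the least length of a $G$-invariant decomposition. Applying a $G$-invariant algorithm
recursively $k$ times gives a decomposition of $\cT^{\ot k}=\la n^k,n^k,n^k\ra$ invariant under the
direct power $G^k$, which acts by Kronecker products. Accordingly we put
$$ \omega_G=\inf_k\ \log_{n^k}\rk_{G^k}(\cT^{\ot k})\,. $$
By submultiplicativity the infimum is also the limit.

The idea of prescribing a group and then looking for a short invariant algorithm is due to
Burichenko \cite{BurSym}, to Landsberg and his co-authors \cite{CILO}, \cite{BILR}, and to Grochow and
Moore \cite{GM}. It has been productive for small groups, see \cite{BILR}, \cite{MP}. Groups that grow
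with $n$ reduce the search much more. For example, $Z_{n+1}$ is considered in \cite{BILR}, and
irreducible groups in \cite{GM}. But it is not clear in advance that such groups admit fast
algorithms. The $S_{n+1}$-invariant algorithms of \cite{GM} have length $n^3-n+1$. Averaging an
arbitrary algorithm over the group gives only $\omega_G\leq\omega+\log_n|G|$, which is at least $4$
when $|G|=n^2$.

Burichenko \cite{Bur} asked which groups can be excluded before any search is made. Call $T(a,b,c)$
{\em one-sided} if exactly one of $a,b,c$ is not scalar. He proved that a decomposition of
$\la3,3,3\ra$ of length $\leq22$ has a finite automorphism group, and that this group contains no
one-sided elements.

We study the asymptotic form of this question. For a large class of groups, one-sided elements turn
out to be the only obstruction. Call a finite group $G\leq\Gamma^0$ {\em balanced} if for every
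$T(a,b,c)\in G$ each of $a,b,c$ is scalar or has trace zero. Here are some examples.

1) Any group of order $n$, acting by the transformations $T(a,a,a)$ with $a$ running over its regular
representation.

2) Any irreducible subgroup of $PGL(n,\mC)$ of the least possible order $n^2$, acting in the same way.
Such groups are always solvable \cite{HI}.

3) Let $\zeta=e^{2\pi i/n}$, $Xe_j=e_{j-1}$ and $Ze_j=\zeta^je_j$, where $j\in\mZ/n\mZ$. Any group of
transformations $T(a,b,c)$ with $a,b,c\in\la X,Z\ra$ is balanced. Two such groups of order $n^2$ are
$$ W_n=\{T(a,a,a)\mid a\in\la X,Z\ra\},\qquad
   D_n=\{T(Z^\alpha,Z^\beta,Z^\gamma)\mid \alpha+\beta+\gamma=0\}. $$
The first is the {\em Weyl--Heisenberg group}.

For $i=1,2,3$ let $N_i$ consist of those elements of $G$ in which the two matrices other than the
$i$-th are scalar. The one-sided elements of $G$ generate the normal subgroup
$N=N_1\times N_2\times N_3$. For solvable $G$ let $\ell(G)$ be the least length of a subnormal series
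of $G$ with cyclic factors. Our main result is the following.
\smallskip

\noindent{\bf Theorem 2.} {\em Let $G\leq\Gamma^0$ be a solvable balanced group with
$|G|\leq n^\omega$ (for instance, with $|G|\leq n^2$). Put $\delta=6\ell(G)/\log_2n$.

1) We have
$$ \omega+\frac{3-\omega}{18}\log_n|N|\ \leq\ \omega_G\ \leq\ \omega+\log_n|N|+\delta\,. $$
In particular, if $G$ has no one-sided elements, then $\omega\leq\omega_G\leq\omega+\delta$.

2) If $N$ is abelian, then $\omega_N\leq\omega_G\leq\omega_N+\delta$, and
$$ n^{\omega_N}=q_1q_2q_3\cdot\ark\la n/q_1,n/q_2,n/q_3\ra\,, $$
where $q_i$ is the order of a subgroup of $N_i$ maximal among those whose matrices commute.}
\smallskip

Consider a sequence of such groups with $\ell(G)=o(\log n)$. This condition holds if $\ell(G)$ is
bounded and $n\to\infty$, and also if the least prime divisor of $|G|$ tends to infinity. By the
theorem, {\em $\omega_G\to\omega$ along the sequence if and only if $|N|=n^{o(1)}$.}

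For some groups we can do without tensor powers.
\smallskip

\noindent{\bf Theorem 3.} {\em 1) Both $\rk_{W_n}(\cT)$ and $\rk_{D_n}(\cT)$ are $n^{\omega+o(1)}$ as
$n\to\infty$.

2) Let $n$ be a prime. Let $G\leq\Gamma^0$ be a balanced group such that the group commutators satisfy
$[a,a']=[b,b']=[c,c']$ for all $T(a,b,c),T(a',b',c')\in G$. If $G$ contains a one-sided element, then
$\rk_G(\cT)=n^3$. Otherwise $\rk_G(\cT)=n^{\omega+o(1)}$, uniformly in $G$.}
\smallskip

The condition on commutators holds for cyclic groups, for groups given by diagonal matrices, and for
groups consisting of transformations $T(a,a,a)$. In Section 7 we extend the upper bound to all finite
solvable groups of the latter form, with an additional term that measures their distance from being
balanced.

The main step is a way of averaging an algorithm so that the additional products are not wasted. They
multiply many independent pairs of matrices, which are kept apart by characters of the group. Several
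ingredients are borrowed. Separating products by means of Behrend's progression-free sets
\cite{Behrend} is an idea of Coppersmith and Winograd \cite{CW}, and the systems of characters that we
need are the tri-colored sum-free sets of \cite{BCC}. The passage from many products to a single one
follows Sch\"onhage \cite{Sch}. Our lower bounds extend \cite[Proposition 9]{Bur}.

\paragraph{2. Tensors with a group action.}
A {\em $G$-tensor} is a tensor $t\in V_1\ot V_2\ot V_3$ fixed by a finite group $G$ that acts linearly
on each $V_i$. For a finite subgroup of $\Gamma^0$ we choose a finite group of triples $(a,b,c)$
mapping onto it, for instance its preimage in $SL(n,\mC)^3$. We pass to preimages of subgroups and of
characters without changing the notation. This does not affect indices or invariant decompositions.

Let $f\odot t$ be the direct sum of $f$ copies of $t$, with $G$ acting on each copy separately. The
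following properties of $\rk_G$ are immediate.

1) It is subadditive, and it does not increase when $G$-equivariant linear maps are applied to the
three factors.

2) If $w$ is an $L$-tensor, then $\rk_{G\times L}(t\ot w)\leq\rk_G(t)\rk_L(w)$.

3) If $L$ acts trivially on the spaces of a tensor $x$, then
$\rk_L(x\ot w)\leq\rk_L(\rk(x)\odot w)$.

4) Let $H\leq G$, and let $\cP$ be an $H$-invariant decomposition of a tensor $t'$. The union of the
multisets $|G:H|^{-1}g\cP$ over left coset representatives $g$ is a $G$-invariant decomposition of
the average of $t'$ over $G$. In particular, $\rk_G(t)\leq|G:H|\rk_H(t)$ for a $G$-tensor $t$.
\smallskip

\noindent{\bf Lemma 4.} {\em Let $t$ be a $G$-tensor, $x\ne0$ a tensor with trivial action, and
$f,r,c$ positive integers. Suppose that
$$ \rk_{G\times L}(f\odot x\ot t\ot w)\leq c\,\rk_L(r\odot x\ot w) $$
for all finite groups $L$ and all $L$-tensors $w$. Then
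$\lim_j\rk_{G^j}(t^{\ot j})^{1/j}\leq c\lceil r/f\rceil$.}
\smallskip

{\em Proof.} Put $a_j=\rk_{G^j}(f\odot x\ot t^{\ot j})$. Take $L=G^j$ and $w=t^{\ot j}$, and divide
the $r$ copies on the right into $\lceil r/f\rceil$ groups of at most $f$. This gives
$a_{j+1}\leq c\lceil r/f\rceil a_j$. By property 1), $\rk_{G^j}(t^{\ot j})\leq a_j$.
\hfill $\square$

\paragraph{3. Averaging with characters.}
The next lemma improves property 4). The length is the same, but we obtain $f$ copies of the tensor
instead of one.
\smallskip

\noindent{\bf Lemma 5.} {\em Let $t\in V_1\ot V_2\ot V_3$ be an $H$-tensor, and let $H'\leq H$. Let
$\lambda_s,\mu_s,\nu_s$, $s=1,\ldots,f$, be linear characters of $H$, trivial on $H'$, such that
$$ \lambda_s\mu_{s'}\nu_{s''}=1\iff s=s'=s''. \eqno(1) $$
Suppose that there are operators $\fe_s,\psi_s,\theta_s$ on $V_1,V_2,V_3$ such that
$(\fe_s\ot\psi_s\ot\theta_s)t=t$ and, for all $h\in H$,
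$$ h\fe_s=\lambda_s(h)\fe_sh,\qquad h\psi_s=\mu_s(h)\psi_sh,\qquad h\theta_s=\nu_s(h)\theta_sh. $$
Then $\rk_H(f\odot t)\leq|H:H'|\rk_{H'}(t)$.}
\smallskip

{\em Proof.} Define $\Phi\colon V_1\to V_1^{\oplus f}$ by $\Phi v=(\fe_1v,\ldots,\fe_fv)$, and define
$\Psi$ and $\Theta$ similarly. These maps commute with $H'$. Hence $t'=(\Phi\ot\Psi\ot\Theta)t$ has an
$H'$-invariant decomposition of length at most $\rk_{H'}(t)$.

The component of $t'$ with index $(s,s',s'')$ is $(\fe_s\ot\psi_{s'}\ot\theta_{s''})t$. Since $ht=t$,
an element $h\in H$ multiplies this component by $(\lambda_s\mu_{s'}\nu_{s''})(h)$. By (1), the average
of $t'$ over $H$ is $f\odot t$. It remains to apply property 4).
\hfill $\square$ \smallskip

To satisfy (1) we use progression-free sets. A subset $S$ of an abelian group $\Lambda$ is
{\em progression-free} if $u'+u''=2u$, with $u,u',u''\in S$, implies $u=u'=u''$. Call it {\em strongly
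progression-free} if already $2(u'+u'')=4u$ implies this.

Let $\Lambda=(\mZ/q\mZ)^k$. Some sphere centered at the origin contains at least $m^k/(km^2)$ points of
the box $\{0,\ldots,m-1\}^k$, and these points are progression-free in $\mZ^k$. The coordinates of
$u'+u''-2u$ are at most $2(m-1)$ in absolute value. Taking $m=\lceil q/2\rceil$ and
$m=\lceil q/4\rceil$, we obtain a progression-free set $S\subseteq\Lambda$ and a strongly
progression-free set $S'\subseteq\Lambda$ with
$$ |S|\geq\frac{(q/2)^k}{kq^2}\,,\qquad |S'|\geq\frac{(q/4)^k}{kq^2}\,. \eqno(2) $$
This is Behrend's argument. In $\Lambda=\mZ$ the two notions coincide, and $\{0,\ldots,m-1\}$ contains
a progression-free set of size $m^{1-o(1)}$, see \cite{Behrend}.
\smallskip

\noindent{\bf Lemma 6.} {\em Let $S\subseteq\Lambda$ be progression-free and $S'\subseteq\Lambda$
strongly progression-free. For $s=(u,v)\in S\times S'$ put
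$$ \alpha_s=u-2v,\qquad \beta_s=-u-2v,\qquad \gamma_s=v. $$
If $\alpha_s-\alpha_{s''}=\beta_{s'}-\beta_s=\gamma_{s''}-\gamma_{s'}$, then $s=s'=s''$.}
\smallskip

{\em Proof.} The sum of the first two differences minus twice the third is $2u-u'-u''$. So
$u=u'=u''$. The first difference minus the second is then $2(v'+v'')-4v$. So $v=v'=v''$.
\hfill $\square$

\paragraph{4. A series of subgroups.}
Let $G$ be solvable and balanced, and put $\ell=\ell(G)$. We shall descend from $G$ to $N$, applying
Lemma 5 at each step. Let $K_i$ be the normal subgroup of all elements of $G$ whose $i$-th matrix is
scalar. Thus $N_1=K_2\cap K_3$, and similarly for $N_2$ and $N_3$. Put
$$ G_1=K_1K_2\,,\qquad G_2=G_1\cap K_2K_3\,,\qquad G_3=G_2\cap K_3K_1\,. $$
Then $G\geq G_1\geq G_2\geq G_3\geq N$.
\smallskip

\noindent{\bf Lemma 7.} {\em There are an abelian group $A$ and homomorphisms $\pi_i\colon G_3\to A$
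such that $\pi_i$ is trivial on $G_3\cap K_i$, and $(\pi_1,\pi_2,\pi_3)$ has kernel $N$ and image
$\{(a_1,a_2,a_3)\mid a_1a_2a_3=1\}$.}
\smallskip

{\em Proof.} Put $L_i=G_3\cap K_i$. Write $g\in G_3$ as $g=k_1k_2$ with $k_i\in K_i$. Then
$k_1=gk_2^{-1}\in K_2K_3$, so $k_1\in L_1$, and hence $k_2\in L_2$. Thus $G_3=L_1L_2$.

Since $N_2N_3\leq L_1$, we have $L_1N=L_1N_1$, and likewise $L_2N=N_2L_2$. Suppose that
$l_1n_1=n_2l_2$, where $l_i\in L_i$ and $n_i\in N_i$. Then
$n_2^{-1}l_1=l_2n_1^{-1}\in K_1\cap K_2=N_3$. Therefore $L_1N\cap L_2N=N$.

By symmetry, $G_3/N$ is the direct product of any two of the three normal subgroups $L_iN/N$. Each of
them commutes with the other two, so $G_3/N$ is abelian. The third subgroup is the graph of an
isomorphism between the first two. Hence $G_3/N$ can be identified with $A\times A$ in such a way that
the three subgroups become $1\times A$, $A\times1$ and $\{(a,a^{-1})\}$. Let $\pi_1$ and $\pi_2$ be the
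two projections, and let $\pi_3=(\pi_1\pi_2)^{-1}$.
\hfill $\square$ \smallskip

\noindent{\bf Proposition 8.} {\em Let $G$ be solvable and balanced. There are positive integers $f_k$
with $\liminf f_k^{1/k}\geq|G:N|/64^\ell$ such that
$$ \rk_{G^k\times L}(f_k\odot\cT^{\ot k}\ot w)\leq|G:N|^k\rk_{N^k\times L}(\cT^{\ot k}\ot w)
   \eqno(3) $$
for all $L$-tensors $w$. If $K_1=K_2=K_3=1$, then $64$ may be replaced by $2$.}
\smallskip

{\em Proof.} We first find the operators needed in Lemma 5. Let $H\leq G$, and for $i=1,2,3$ let
$\chi_i$ be a linear character of $H$ trivial on $H\cap K_i$. Denote by $\rho_i(h)$ the $i$-th matrix
of $h$. As $G$ is balanced, $\tr\rho_i$ vanishes outside $K_i$. So the representations $\rho_i$ and
$\chi_i\rho_i$ of $H$ have the same character, and there is an invertible matrix $b_i$ with
$\rho_i(h)b_i=\chi_i(h)b_i\rho_i(h)$ for all $h\in H$. The three tensor factors of $T(b_1,b_2,b_3)$
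satisfy the conditions on operators in Lemma 5, with $t=\cT$ and
$$ \lambda=\chi_1\chi_2^{-1},\qquad \mu=\chi_2\chi_3^{-1},\qquad \nu=\chi_3\chi_1^{-1}. $$
Kronecker products give such operators for $H^k$ and $\cT^{\ot k}$. We extend them by the identity on
any further tensor factors, and we extend the characters trivially to $L$.

If $\ve$ is a character of $H$ of order $q$ and $u\in(\mZ/q\mZ)^k$, let $\ve^u$ be the character
$(h_1,\ldots,h_k)\mapsto\prod_j\ve(h_j)^{u_j}$ of $H^k$. We use steps of two kinds.

1) Refine $G\geq G_1\geq G_2\geq G_3$ to a subnormal series with cyclic factors. Subgroups and quotients
of $G$ have cyclic series of length at most $\ell$, so at most $3\ell$ steps are needed. Let
$H\rhd H'$ be one of them, with $|H:H'|=q$, and let $\ve$ be a faithful character of $H/H'$. By
construction $H'$ contains two of the groups $H\cap K_i$, say those with $i=1,2$. For $u$ in the set
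$S$ of (2) take $(\chi_1,\chi_2,\chi_3)=(\ve^u,\ve^{-u},1)$. Then
$$ \lambda_u\mu_{u'}\nu_{u''}=\ve^{2u-u'-u''}, $$
so (1) holds. Here the index of $H'^k$ in $H^k$ is $q^k$, and the number of copies is at least
$(q/2)^k/(kq^2)$.

2) Take a cyclic series of $A$ of length at most $\ell$. For each of its terms consider the subgroup
of all $g\in G_3$ such that the three elements $\pi_i(g)$ lie in this term. These subgroups form a
series from $G_3$ to $N$. Let $H\rhd H'$ be the step corresponding to a cyclic factor of order $q$, so
that $|H:H'|=q^2$. Composing a faithful character of this factor with $\pi_i$, we get a character
$\ve_i$ of $H$, trivial on $H'$ and on $H\cap K_i$. By Lemma 7,
$\ve_1^\alpha\ve_2^\beta\ve_3^\gamma=1$ if and only if $\alpha\equiv\beta\equiv\gamma\pmod q$. For
$s\in S\times S'$ take $(\chi_1,\chi_2,\chi_3)=(\ve_1^{\alpha_s},\ve_2^{\beta_s},\ve_3^{\gamma_s})$. Then
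$$ \lambda_s\mu_{s'}\nu_{s''}=
   \ve_1^{\alpha_s-\alpha_{s''}}\ve_2^{\beta_{s'}-\beta_s}\ve_3^{\gamma_{s''}-\gamma_{s'}}, $$
so (1) holds by Lemma 6. Here the index is $q^{2k}$, and the number of copies is at least
$(q^2/8)^k/(kq^2)^2$.

Now go up from $N^k\times L$ to $G^k\times L$. At each step apply Lemma 5 to the direct sum obtained at
the previous step. The indices multiply to $|G:N|^k$. The numbers of copies multiply to an integer
$f_k$ with $\liminf f_k^{1/k}\geq|G:N|/(2^{3\ell}8^\ell)$.

If all $K_i$ are trivial, then $G_1=1$, and $\ell$ steps of the first kind suffice.
\hfill $\square$

\paragraph{5. The proof of the main theorem.}
It remains to estimate the cost of the one-sided elements.
\smallskip

\noindent{\bf Lemma 9.} {\em If $G$ is balanced, then
$\rk_{N_i}(\cT)\geq|N_i|^{(3-\omega)/6}n^\omega$ for each $i$.}
\smallskip

{\em Proof.} Let $i=1$. Write the elements of $N_1$ as $T(a,E,E)$, where $E$ is the identity matrix and
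$a$ runs over a finite subgroup of $SL(n,\mC)$. Decompose $\mC^n$ under this subgroup into irreducible
modules $\tau$, of dimensions $d_\tau$ and multiplicities $m_\tau\geq1$. Nonscalar matrices $a$ are
traceless, so the orthogonality relations give $m_\tau=d_\tau n/|N_1|$. Consequently
$\sum d_\tau^2=|N_1|$.

The first and third tensor factors have the forms $\bigoplus\tau\ot A_\tau$ and
$\bigoplus\tau^\ast\ot C_\tau$, with trivial action on $A_\tau$ and $C_\tau$. Let $\cO$ be an orbit in
an invariant decomposition. Its members have a common second factor $y_\cO$. So their sum is the product
of $y_\cO$ and an invariant tensor $M_\cO$ in the first and third factors, and the matrix rank of
$M_\cO$ is at most $|\cO|$. By Schur's lemma $M_\cO=\bigoplus\id_\tau\ot M_{\cO,\tau}$ with
$M_{\cO,\tau}\in A_\tau\ot C_\tau$. Hence $|\cO|\geq\sum_\tau d_\tau\rk M_{\cO,\tau}$.

For fixed $\tau$, the sum of the tensors $y_\cO\ot M_{\cO,\tau}$ over all orbits is the corresponding
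component of $\cT$, which is $\la m_\tau,n,n\ra$. Put $\eta=\omega/3<1$. By Proposition 1 the length of
the decomposition is at least
$$ \sum_\tau d_\tau(m_\tau n^2)^\eta=n^\omega|N_1|^{-\eta}\sum_\tau d_\tau^{1+\eta}
   \geq n^\omega|N_1|^{-\eta}\Bigl(\sum_\tau d_\tau^2\Bigr)^{(1+\eta)/2}
   =n^\omega|N_1|^{(1-\eta)/2}. $$
\hfill $\square$ \smallskip

Suppose now that $N$ is abelian. Let $H_i\leq N_i$ be maximal among the subgroups whose matrices
commute. Put $q_i=|H_i|$, $q=q_1q_2q_3$, and $\cT_0=\la n/q_1,n/q_2,n/q_3\ra$.
\smallskip

\noindent{\bf Lemma 10.} {\em Let $G$ be balanced and $N$ abelian. In suitable bases
$\cT=\cT_0\ot\la q_1,q_2,q_3\ra$, where $N$ acts trivially on the spaces of the first tensor and
preserves the standard decomposition of the second. Moreover, $\rk_N(\cT)=q\rk(\cT_0)$.}
\smallskip

{\em Proof.} The matrices of $H_i$ commute, so they can be rescaled to form a representation of $H_i$.
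As $G$ is balanced, it is a multiple of the regular representation. Thus $H_i$ has $q_i$ common
eigenspaces, each of dimension $n/q_i$.

Commutators of matrices of $N_i$ are scalars, so $N_i$ permutes these eigenspaces. A matrix preserving
one of them commutes with the matrices of $H_i$. By maximality of $H_i$, the group $N_i/H_i$ permutes
the eigenspaces freely. Choose a basis in one eigenspace from each orbit, and transfer it to the others
by coset representatives. Every matrix of $N_i$ becomes the Kronecker product of an identity matrix and
a monomial $q_i\times q_i$ matrix. Monomial matrices preserve the standard decomposition. This proves the
first claim and the inequality $\rk_N(\cT)\leq q\rk(\cT_0)$.

Conversely, take an $N$-invariant decomposition, and let $\cO$ be the $H_1$-orbit of its member
$x\ot y\ot z$. Let $p_j$ be the projections onto the eigenspaces of $H_1$. The sum of $\cO$ is
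$\sum_j|\cO|\,p_jx\ot y\ot zp_j$. The number of nonzero matrices $p_jx$ is the dimension of the
$H_1$-module generated by $x$, which is at most $|\cO|$. So replacing every orbit by the nonzero
summands of its sum does not increase the length.

This replacement commutes with $H_2$ and $H_3$, so we can repeat it for these two groups. After that
each member of the decomposition lies in the space of one of the $q$ blocks of $\cT$. Each block is a
copy of $\cT_0$, and so needs at least $\rk(\cT_0)$ members.
\hfill $\square$ \smallskip

Now we prove Theorem 2. The group $G^k$ is balanced, and its one-sided elements generate $N^k$. So both
lemmas apply to it. One of the groups $N_i$ has order at least $|N|^{1/3}$, and Lemma 9 gives the lower
bound in part 1).

For the upper bound put $r_k=\rk(\cT^{\ot k})$. By properties 3) and 4), the right-hand side of (3) is
at most $|G|^k\rk_L(r_k\odot w)$. Apply Lemma 4 to the $G^k$-tensor $\cT^{\ot k}$, with
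$x=\la1,1,1\ra$. We obtain
$$ n^{k\omega_G}\leq|G|^k(r_k/f_k+1)\,. $$
Taking $k$-th roots and letting $k\to\infty$ gives
$$ n^{\omega_G}\leq\max\{64^\ell|N|\,n^\omega,\ |G|\}=64^\ell|N|\,n^\omega. $$
Since $64^\ell=n^\delta$, this proves part 1).

Let $N$ be abelian. Lemma 10, applied to $N^k$ and the subgroups $H_i^k$, gives
$n^{\omega_N}=q\,\ark(\cT_0)$. Clearly $\omega_N\leq\omega_G$. The same lemma, with properties 2) and 3),
bounds the right-hand side of (3) by $(q|G:N|)^k\rk_L(r_k\odot w)$, where now
$r_k=\rk(\cT_0^{\ot k})$. As before, we conclude that
$$ n^{\omega_G}\leq\max\{64^\ell n^{\omega_N},\ q|G:N|\}\,. $$
Finally, $q|G:N|\leq|G|\leq n^\omega\leq n^{\omega_N}$. This proves part 2), and with it Theorem 2.

\paragraph{6. Algorithms for every $n$.}
In this section we prove Theorem 3. The tensor factors are replaced by the digits of the indices in a
large fixed base $m$. The group does not act on the digits separately, so we work with functions
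instead of tensors.

Let $\Omega\subseteq I_1\times I_2\times I_3$, where the $I_i$ are finite sets. For
$F\colon\Omega\to\mC$ let $r(F)$ be the least number of products $F_1(i_1)F_2(i_2)F_3(i_3)$ whose sum
agrees with $F$ on $\Omega$. This quantity is subadditive, and it is submultiplicative under pointwise
products. To define $f\odot F$, adjoin indices $s,s',s''\in\{1,\ldots,f\}$ to the three arguments,
respectively. The value of $f\odot F$ is that of $F$ if $s=s'=s''$, and is $0$ otherwise.
\smallskip

\noindent{\bf Lemma 11.} {\em Let $F_0,\ldots,F_{\kappa-1}$ be functions on $\Omega$, and suppose that
$r(f\odot F_d)\leq R$ for all $d$. Then $r(F_0\cdots F_{\kappa-1})\leq f\lceil R/f\rceil^\kappa$.}
\smallskip

{\em Proof.} Let $F$ be any function on $\Omega$. Write $f\odot F_d=\sum_{j=1}^Ra_jb_jc_j$, where
$a_j,b_j,c_j$ depend on the first, second and third arguments. Then
$f\odot(F_dF)=\sum_ja_jb_jc_jF$. Any $f$ of these summands, say the first $f$, add up to
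$$ \sum_{j,j',j''\leq f}a_jb_{j'}c_{j''}\cdot(f\odot F)(j,j',j'')\,, $$
which is a sum of $r(f\odot F)$ products. Hence
$r(f\odot(F_dF))\leq\lceil R/f\rceil r(f\odot F)$. Now use induction, starting from
$r(f\odot1)\leq f$.
\hfill $\square$ \smallskip

Let $G$ be $W_n$ or $D_n$. Each tensor factor has a basis of common eigenvectors of $G$. Let $\Omega$ be
the set of triples of basis vectors whose product is fixed by $G$. The coordinates of $\cT$ vanish
outside $\Omega$, and define a function $F$ on $\Omega$. Averaging over $G$ deletes exactly the
coordinates outside $\Omega$. Therefore
$$ \rk_G(\cT)\leq n^2r(F)\,. \eqno(4) $$

Let $S\subseteq\{0,\ldots,m-1\}$ be progression-free of size $m^{1-o(1)}$. Put $f=|S|^2$, and let the
indices $s=(u,v)$, $s'=(u',v')$, $s''=(u'',v'')$ run over $S\times S$. Put $\kappa=\lceil\log_mn\rceil$.
For $0\leq x<n$ denote the digits of $x$ in base $m$ by $x_d$, $0\leq d<\kappa$.
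\smallskip

\noindent{\bf Statement 12.} {\em For both groups the bases can be chosen so that $F$ is proportional to
a product $F_0\cdots F_{\kappa-1}$ with $r(f\odot F_d)\leq C\rk\la m,m,m\ra$, where $C$ is an absolute
constant.}
\smallskip

{\em Proof.} Consider $W_n$ first. Put $P(x,x')=Z^{x'}X^x$, where $0\leq x,x'<n$. As $XZ=\zeta ZX$, we
have $P(x,x')P(y,y')=\zeta^{xy'}P(x+y,x'+y')$. With respect to the entrywise pairing of matrices,
$\cT$ is the trilinear form $\tr(PP'P'')$. In the first two factors take the basis dual to the matrices
$P(x,x')$, and in the third the basis dual to their inverses. Then $\Omega$ consists of the triples
$((x,x'),(y,y'),(z,z'))$ with $z\equiv x+y$ and $z'\equiv x'+y'\pmod n$, and $F=n\zeta^{xy'}$.

Fix $d$, and put $\mu=\zeta^{m^dx'}$, $\lambda=\zeta^{m^dy'}$ and $\nu=\zeta^{m^dz'}$. Then
$\nu=\mu\lambda$ on $\Omega$. Take $F_d=\lambda^{x_d}$.

Let $\xi$ be a primitive root of unity of order $2m$, and let $0\leq e\leq2m-2$. Define matrices
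$B,B',B''$ of sizes $2m\times4m$, $4m\times6m$ and $6m\times2m$, with rows and columns numbered from $0$,
whose only nonzero entries are
$$ B_{i,\,i+x_d+u}=(\mu\xi^v)^i,\qquad B'_{j,\,j+y_d+u'}=(\lambda\xi^{v'})^j,\qquad
   B''_{i+e+2u'',\,i}=(\nu\xi^{2v''})^{-i}. $$
Suppose that $e=x_d+y_d$. Then $\tr(BB'B'')$ vanishes unless $u+u'=2u''$, and in that case it equals
$$ (\lambda\xi^{v'})^{x_d+u}\sum_{i=0}^{2m-1}\xi^{i(v+v'-2v'')}. $$
As $|v+v'-2v''|<2m$, the trace is zero unless $s=s'=s''$. Divide $B$ by $2m\xi^{v(x_d+u)}$ and $B'$ by
$\lambda^{u'}$. The trace becomes $f\odot F_d$. Note that $B$ depends only on the first argument, $B'$
only on the second, and $B''$ only on the third argument and on $e$.

It remains to deal with $e$. The integer $x+y$ is $z$ or $z+n$. If $c$ is its $d$-th digit, then
$x_d+y_d$ is one of $c$, $c-1$, $c+m$, $c+m-1$. So $x_d+y_d$ belongs to a set of at most $8$ values $e$
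that depends only on $z$. By Lagrange interpolation, the indicator of $x_d+y_d=e$ agrees on $\Omega$ with
a polynomial in $x_d,y_d$ of degree at most $7$, with coefficients depending on $z$. Such a polynomial
has at most $36$ monomials. Multiplying the trace by this indicator and summing over the values of $e$,
we obtain
$$ r(f\odot F_d)\leq8\cdot36\,\rk\la2m,4m,6m\ra\leq8\cdot36\cdot48\,\rk\la m,m,m\ra\,. $$

For $D_n$ take the bases of matrix units. Then $\Omega$ consists of the triples
$((i,j),(j',k),(k',i'))$ such that
$$ i-i'\equiv j'-j\equiv k'-k\pmod n, $$
and $F$ is the indicator of $i=i'$, $j=j'$, $k=k'$. Let $F_d$ be the indicator of the same three
equalities for the $d$-th digits.

Put $e_1=i_d+j_d-i'_d-j'_d$ and $e_2=j'_d+k_d-j_d-k'_d$. We claim that $e_1$ takes at most $48$ values on
$\Omega$. Indeed, $\Delta=i+j-i'-j'$ is $0$ or $\pm n$. The contribution of the digits below the $d$-th
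to $\Delta$ is congruent to $\Delta$ modulo $m^d$ and is less than $2m^d$ in absolute value. So it has at
most $4$ values for each $\Delta$. These data determine $e_1$ modulo $m$, and $|e_1|<2m$, which proves the
claim. The same holds for $e_2$. Hence the indicator $J$ of $e_1=e_2=0$ is a polynomial of bounded degree
in the six digits, and $r(J)$ is bounded by an absolute constant.

In the notation of Lemma 6, with $\Lambda=\mZ$ and $S'=S$, let $J'$ be the indicator of the equalities
$$ i_d+\alpha_s=i'_d+\alpha_{s''}\,,\qquad j_d+\beta_s=j'_d+\beta_{s'}\,,\qquad
   k_d+\gamma_{s'}=k'_d+\gamma_{s''}\,. $$
It is the trace of a product of three matrix units, each depending on one argument. So
$r(J')\leq\rk\la4m,4m,2m\ra\leq32\rk\la m,m,m\ra$. If $J=J'=1$, then the three differences in Lemma 6
are equal, whence $s=s'=s''$ and $F_d=1$. The converse is obvious. Thus $f\odot F_d=JJ'$.
\hfill $\square$ \smallskip

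Given $\ve>0$, fix $m$ so large that $\lceil C\rk\la m,m,m\ra/f\rceil\leq m^{\omega-2+\ve}$. By Lemma 11,
$r(F)=O(n^{\omega-2+\ve})$. By (4), $\rk_G(\cT)=O(n^{\omega+\ve})$. As $\rk_G(\cT)\geq n^\omega$, part 1) of
Theorem 3 is proved.

Now let $n$ and $G$ be as in part 2). The character of the $i$-th matrices has scalar square
$n^2/|G:K_i|$, so $|G:K_i|$ divides $n^2$. If $|G:K_i|\leq n$, then, up to conjugation and scalars, these
matrices are powers of $Z$. If $|G:K_i|=n^2$, then they act irreducibly, and their commutators define a
nondegenerate pairing on $G/K_i\cong Z_n\times Z_n$. In any case $G$ is elementary abelian.

Suppose that some commutator is nontrivial. The three pairings on $G$ coincide, and $K_i$ is the radical
of the $i$-th of them. So $K_1=K_2=K_3=1$. A pair of invertible $n\times n$ matrices with commutator
$\zeta$ is conjugate to $(X,Z)$ up to scalars. Hence $G$ is conjugate to $W_n$.

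Otherwise we may assume that $G$ consists of transformations $T(Z^\alpha,Z^\beta,Z^\gamma)$, where
$(\alpha,\beta,\gamma)$ runs over a subspace of $(\mZ/n\mZ)^3$. The standard algorithm is then invariant.
If the subspace contains a coordinate axis, that is, if $G$ has a one-sided element, then Lemma 10
applied to this axis gives $\rk_G(\cT)\geq n\rk\la1,n,n\ra=n^3$. Suppose that it contains no axis. We may
rescale the coordinates, since $Z$ is conjugate to its nontrivial powers. After that the subspace lies in
the plane $\alpha+\beta+\gamma=0$ or in the line $\alpha=\beta=\gamma$. So $G$ is conjugate to a subgroup
of $D_n$ or of $W_n$, and part 1) completes the proof of Theorem 3.

\paragraph{7. Further results.}
The groups used in \cite{GM} and \cite{BILR} act by simultaneous conjugation, and need not be balanced.
Let $G$ be any finite group of transformations $T(a,a,a)$. Under the matrices $a$, the space $\mC^n$
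decomposes into irreducible modules $\tau$, of dimensions $d_\tau$ and multiplicities $m_\tau$. Put
$$ n_G=\Bigl\lceil|G|\max_\tau\frac{m_\tau}{d_\tau}\Bigr\rceil\,. $$
If $G$ is balanced, then $n_G=n$. If it is irreducible, then $n_G=\lceil|G|/n\rceil$.
\smallskip

\noindent{\bf Theorem 13.} {\em For every finite solvable group $G$ of transformations $T(a,a,a)$ we have
$n^{\omega_G}\leq2^{\ell(G)}\,n_G^{\,\omega}$.}
\smallskip

{\em Proof.} Let $\widehat G$ be the preimage of $G$ in $SL(n,\mC)$. Let $R$ be the $\widehat G$-module
induced from the natural character of the subgroup of scalars. It has dimension $|G|$, it contains each
$\tau$ with multiplicity $d_\tau$, and its character vanishes outside the scalars. Choose $m$ such that
$m'=m\max_\tau(m_\tau/d_\tau)$ is an integer. Then $(\mC^n)^{\oplus m}$ is a direct summand of
$R^{\oplus m'}$, and $\dim R^{\oplus m'}\leq mn_G$.

Let $\cT'$ be the tensor of multiplication of operators on $R^{\oplus m'}$. The group $G$ acts on it as a
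balanced group with $K_1=K_2=K_3=1$. The tensor $\la m,m,m\ra\ot\cT$ is the image of $\cT'$ under
equivariant maps. If the action is ignored, then $\cT'$ is in turn an image of
$\la m,m,m\ra\ot\la n_G,n_G,n_G\ra$.

Put $x=\la m,m,m\ra^{\ot k}$ and $r_k=\rk(\la n_G,n_G,n_G\ra^{\ot k})$. Proposition 8, applied to $\cT'$,
gives
$$ \rk_{G^k\times L}(f_k\odot x\ot\cT^{\ot k}\ot w)\leq|G|^k\rk_L(r_k\odot x\ot w)\,. $$
By Lemma 4, $n^{\omega_G}\leq\max\{2^{\ell(G)}n_G^{\,\omega},|G|\}$. Since $d_\tau^2\leq|G|$, we have
$|G|\leq n_G^2$.
\hfill $\square$ \smallskip

For example, let $p$ be an odd prime, and let $G$ be the group of affine permutations of $\mZ/p\mZ$ in its
irreducible representation of dimension $n=p-1$. For $p=3$ this is the group $S_3$ of conjugations that
preserves Strassen's algorithm. Here $\ell(G)=2$ and $n_G=p$, so $\omega_G=\omega+O(1/\log p)$.

Theorem 3 also applies to the group $Z_{n+1}\times Z_3$ of \cite{BILR}. Take a $W_{n+1}$-invariant algorithm
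and delete the row and the column numbered $0$. We get an algorithm for $\cT$ invariant under conjugation by
a diagonal matrix whose eigenvalues are all the nontrivial $(n+1)$-th roots of unity. Averaging over cyclic
permutations of the factors at most triples its length. So algorithms with this symmetry attain the length
$n^{\omega+o(1)}$.

We end by stating what has not been proved. The results are asymptotic, and give no new bound on the rank of
$\la3,3,3\ra$. Theorem 2 does not cover nonsolvable groups, or groups of order greater than $n^\omega$. Nor
do we know whether the error $\delta$ is necessary. It is not small for groups with long cyclic series. For
instance, for $H/H'=Z_2^k$ condition (1) forces $f$ to be exponentially smaller than $2^k$, by \cite{BCC}. The
simplest case left open is the equality $\omega_{W_2}=\omega$.

\end{document}
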